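\documentclass[12pt, letterpaper]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bi}{{\mathbf{i}}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}
\begin{center}
{\large\bf Non-Strict Parameter-Dependent Yakubovich Lemma\\
And Sums of Squares on Cylinders}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Abstract}\end{center}
We study the non-strict linear matrix inequality (LMI) of the Yakubovich
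lemma when its data are polynomials of a parameter. The parameter ranges
over a basic closed semialgebraic set $\cD$, without isolated points, on a
nonsingular irreducible real affine curve. If the system is controllable
on $\cD$, the frequency-domain inequality yields a rational solution with
no poles on $\cD$. For single-input systems controllable at all complex
points of the curve, we prove that it always yields a polynomial solution
if and only if some nonconstant polynomial is bounded on $\cD$. The same
condition is necessary and sufficient for every polynomial nonnegative on
$\cD\times\bR$ to be a sum of squares weighted by polynomials of the
parameter that are nonnegative on $\cD$. This extends Marshall's strip
theorem to curves of any genus and answers a question of Scheiderer and
Wenzel. Examples show that polynomial solutions may fail to exist with two
inputs or two parameters. Applications concern minimization in two
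variables and the gain of stable systems with one slowly varying
parameter.

\section{Introduction}

A strict LMI that depends continuously on a parameter in a compact subset
of $\bR^k$, and is feasible at every point, has a polynomial solution.
This was proven by P.-A.~Bliman~\cite{Bliman} and by
S.~V.~Gusev~\cite{Gusev}, who applied it to the Yakubovich lemma and used
it to eliminate parameters one at a time. The result rests on
approximation. It therefore says nothing at an optimal performance level
or at the exact minimum of a polynomial, where the inequalities are not
strict. Results on analytic solutions of Riccati equations, such as those
of A.~Ran and L.~Rodman~\cite{RanRodman}, restrict the way in which
imaginary eigenvalues may vary with the parameter.

Here we treat the non-strict lemma for a parameter on a nonsingular real
curve, with no restriction on the zeros of the frequency function. We
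determine the parameter sets on which polynomial solutions always exist
for single-input systems that remain controllable at complex parameter
values. On the same sets we obtain a criterion for controllable systems
with several inputs.

The problem contains a question of real algebraic geometry.
M.~Marshall~\cite{Marshall} proved the strip conjecture: a polynomial
nonnegative on $[0,1]\times\bR$ equals $\sigma_0+x(1-x)\sigma_1$ with sums
of squares $\sigma_0,\sigma_1$. H.~Nguyen and V.~Powers~\cite{NguyenPowers}
treated unions of strips. C.~Scheiderer and S.~Wenzel~\cite{SW} asked
whether every nonnegative polynomial on the cylinder over a nonsingular
curve with compact real locus is a sum of squares. They proved this for
the circle, and for other curves when the polynomial has finitely many
real zeros. We prove it in general. In fact, for a nonsingular irreducible
curve with real points, it holds exactly when the curve has a nonreal
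point at infinity. The method gives a short new proof of Marshall's
theorem and also covers the bands $\alpha\le xy\le\beta$.

On compact nonsingular surfaces, nonnegative polynomials are sums of
squares by a theorem of C.~Scheiderer~\cite{Surfaces}. A matrix version
was recently obtained by M.~Dritschel, I.~Klep, S.~McCullough and
J.~Vol\v{c}i\v{c}~\cite{DKMV}. These theorems let the degree grow in both
variables, whereas the Yakubovich LMI fixes the degree in the frequency.

The proof has two steps. The first produces a rational solution; its
algebra is known and goes back to E.~Artin and
J.~W.~S.~Cassels~\cite{Cassels}. The second removes the poles of this
solution by mixing it with a polynomial matrix that need not be a solution
at all.

The last two sections return to the applications considered
in~\cite{Gusev}. The two-variable minimization procedure is shown to
converge at least geometrically. For a Hurwitz family depending
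polynomially on one parameter in a compact interval, slow variation of
the parameter increases the worst frozen $L_2$ gain by at most a constant
times the rate of variation.

\section{Non-strict parameter-dependent LMI}

Throughout, $\cC$ is a nonsingular irreducible real affine curve and $\cP$
is its ring of real polynomial functions, a Dedekind domain. The parameter
set
$$
\cD=\{p\in\cC(\bR)\mid a_1(p)\ge0,\dots,a_s(p)\ge0\},\qquad a_j\in\cP,
$$
is assumed to be nonempty and to have no isolated points. The simplest
case is $\cP=\bR[p]$ with $\cD$ an interval.

Let $K$ be the field of fractions of $\cP$ and let $F=K(\bi)$. Conjugation
acts on $\bi$ only. A matrix over $F$ is called {\it polynomial} if its
entries lie in $\cP[\bi]$, and {\it regular} if they have no poles on
$\cD$. Kernels and ranks of such matrices are taken over $F$. ``Almost
all'' means all but finitely many. We shall often use three facts.
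\begin{itemize}
\item A non-strict inequality between regular matrices that holds at
almost all points of $\cD$ holds on $\cD$.
\item A rational function that is locally bounded on $\cD$ is regular.
\item A regular matrix becomes polynomial after multiplication by some
$q\in\cP$ without zeros on $\cD$. One can take the sum of squares of
generators of its ideal of denominators.
\end{itemize}

The following condition will be decisive.
\begin{center}
(B)\quad Some nonconstant element of $\cP$ is bounded on $\cD$.
\end{center}
It holds whenever $\cD$ is compact; such sets are called virtually compact
in~\cite{Curves}. Let $X$ be the nonsingular projective model of $\cC$ and
$\bar\cD$ the closure of $\cD$ in $X(\bR)$. The closed points of
$X\setminus\cC$, real or not, are the points at infinity. Condition (B)
holds iff some point at infinity lies outside $\bar\cD$. Indeed, any pole
of a polynomial bounded on $\cD$ is such a point. Conversely, removing
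such a point from $X$ leaves an affine curve, all of whose polynomials are
bounded on $\bar\cD$.

\begin{theorem}\label{th:mix}
Suppose {\rm(B)} holds. Let $S_*$ be a regular Hermitian matrix with
$S_*\ge0$ on $\cD$, and let $S_1$ be a polynomial Hermitian matrix with
$\ker S_*\subset\ker S_1$. If $q\in\cP$ has no zeros on $\cD$, then there
is $w\in\cP$ such that
$$
1-w\in q\cP,\qquad (1-w)S_*+wS_1\ge0\ \text{ on }\cD.
$$
In particular, this combination is polynomial if $qS_*$ is.
\end{theorem}

\begin{proof}
Choose an invertible $P$ over $F$ with
$P^*S_*P=\diag(d_1,\dots,d_l,0,\dots,0)$, where $d_j\ne0$. By the
condition on kernels, $P^*S_1P$ vanishes outside its leading $l\times l$
block $Y$. Put
$$
c=1+\sum_{j,k}\frac{|Y_{jk}|^2}{d_jd_k}\in K.
$$
At almost all points of $\cD$ the $d_j$ are positive and $c$ bounds the
norm of the matrix $(Y_{jk}/\sqrt{d_jd_k})$, so $S_1\ge-cS_*$. It is
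therefore enough to find $w$ with $1-w\in q\cP$ and $0\le w(1+c)\le1$ at
almost all points of $\cD$.

Remove from $X$ a point at infinity outside $\bar\cD$, and let
$\cA\subset\cP$ be the coordinate ring of the remaining affine curve. The
zeros of the ideal $\mathfrak q=\cA\cap q\cP$ are the zeros of $q$ on
$\cC$. None of them lies in the compact set $\bar\cD$. By the Chinese
remainder theorem there is $w_0\in\cA$ such that $1-w_0\in\mathfrak q$ and
$w_0^2(1+c)$ has no poles on $\bar\cD$. Let $r\in\mathfrak q$ be the sum
of squares of generators of $\mathfrak q$, scaled so that $0<r\le1$ on
$\bar\cD$. Then $w=w_0^2(1-r)^k$ has the required properties for large
$k$.
\end{proof}

Weights of this kind are familiar from the ``basic lemma''
of~\cite{KMS} and from~\cite{Curves}.

Consider now the LMI in $h\in\bR^l$
\begin{equation}\label{L}
L(p,h)\ge0,\qquad p\in\cD,
\end{equation}
where $L$ is Hermitian, polynomial in $p$ and affine in $h$.

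\begin{corollary}\label{cor:LMI}
Suppose {\rm(B)} holds and \eqref{L} has a regular solution. Among regular
solutions choose $h_*$ with $\rank L(\cdot,h_*)$ maximal; then the
following statements are equivalent:

{\rm1.} LMI \eqref{L} has a polynomial solution.

{\rm2.} The linear equations $L(\cdot,h_1)z=0$,
$z\in\ker L(\cdot,h_*)$, have a solution $h_1\in\cP^l$.
\end{corollary}

\begin{proof}
Given 2, Theorem~\ref{th:mix} provides a polynomial solution
$(1-w)h_*+wh_1$. Conversely, let $h_1$ be a polynomial solution. The
kernel of $L(\cdot,(h_*+h_1)/2)$ is the intersection of the kernels for
$h_*$ and $h_1$. Maximality of the rank gives 2.
\end{proof}

Pointwise feasibility of a general LMI does not give a regular solution.
The inequalities $h\ge p$, $h\ge-p$,
$\left(\begin{smallmatrix}p^2&h\\h&1\end{smallmatrix}\right)\ge0$
force $h=|p|$.

\begin{corollary}\label{cor:diag}
Suppose {\rm(B)} holds. A real symmetric polynomial matrix $S$ with
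$S\ge0$ on $\cD$ is a finite sum $\sum c_ju_j^\top u_j$, where the $u_j$
are rows over $\cP$ and the $c_j\in\cP$ are nonnegative on $\cD$.
\end{corollary}

\begin{proof}
Let $\mathfrak m$ be a maximal ideal of $\cP$. Over the discrete valuation
ring $\cP_{\mathfrak m}$ the matrix $S$ is congruent to a diagonal matrix,
whose entries are nonnegative at almost all points of $\cD$. Clearing
denominators, we get the required representation of $q^2S$ for some
$q\notin\mathfrak m$. Finitely many such elements $q_j$ satisfy
$\sum b_jq_j^2=1$ with $b_j\in\cP$.

Apply Theorem~\ref{th:mix} with $q=\sum q_j^2$, $S_*=I/q$ and
$S_1=\diag(b_j)$. The polynomials $b_j'=(1-w)/q+wb_j$ are nonnegative on
$\cD$ and $\sum b_j'q_j^2=1$. Hence $S=\sum b_j'\,(q_j^2S)$ has the
required form.
\end{proof}

\section{Yakubovich Lemma and Gram matrices}

Let $M,N$ be complex $n\times(n+m)$ matrices, $m\ge1$, and let $G$ be
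Hermitian of order $n+m$. We call $m$ the number of inputs. The pair
$(M,N)$ is {\it controllable} if $\rank(\alpha M+\beta N)=n$ for all
complex $(\alpha,\beta)\ne0$. Put $\Lambda'(H)=M^*HN+N^*HM$.

For a controllable pair, the classical non-strict lemma of Kalman,
Yakubovich and Popov (see~\cite{Yakubovich}) states that the
frequency-domain inequality
\begin{equation}\label{FDI}
z^*Gz\ge0\quad\text{whenever }(\bi\omega N-M)z=0,\ \omega\in\bR,
\end{equation}
holds iff there is a Hermitian $H$ with
\begin{equation}\label{LMI}
G\ge\Lambda'(H).
\end{equation}
The system $\dot x=Ax+Bu$ corresponds to $M=(A,B)$, $N=(I,0)$. Discrete
time corresponds to $\sqrt2M=(A-I,B)$, $\sqrt2N=(A+I,B)$. We call
\eqref{FDI} {\it strict} if $z^*Gz>0$ for all the indicated $z\ne0$ and
for all nonzero $z\in\ker N$.

We need a standard reformulation. Let $v_\nu(y)=(1,y,\dots,y^\nu)^\top$.
For integers $\nu_1,\dots,\nu_m\ge0$ put
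$V(y)=\diag(v_{\nu_1}(y),\dots,v_{\nu_m}(y))$. A {\it Gram matrix} of a
matrix polynomial $\Pi(y)$ is a Hermitian $S$ such that
$\Pi(y)=V(y)^\top SV(y)$. Since $\int_0^1VV^\top dy>0$, every Gram matrix
$S\ge0$ satisfies
\begin{equation}\label{bound}
\|S\|\le\kappa\int_0^1\tr\Pi(y)\,dy,
\end{equation}
where $\kappa$ depends only on the $\nu_j$.

Define $V_-$ like $V$, with $\nu_j-1$ in place of $\nu_j$, and define
constant matrices $M_0,N_0$ by $N_0V(y)=V_-(y)$, $M_0V(y)=yV_-(y)$. A
controllable pair can be brought to Brunovsk\'y form~\cite{Kailath}:
\begin{equation}\label{Brun}
MT=PM_0,\qquad NT=PN_0,
\end{equation}
with invertible $P,T$ and $\sum\nu_j=n$. Let $\Delta$ be the constant
diagonal unitary matrix with $V(\bi y)=\Delta V(y)$, and let $Z=T\Delta$.
The kernel of $\bi yN-M$ is the range of $ZV(y)$. Thus \eqref{FDI} says
that
\begin{equation}\label{Pi}
\Pi(y)=V(y)^\top Z^*GZ\,V(y)\ge0\quad\forall y\in\bR.
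\end{equation}
Moreover,
\begin{equation}\label{dict}
H\longmapsto S=Z^*(G-\Lambda'(H))Z
\end{equation}
is a bijection from Hermitian matrices onto Gram matrices of $\Pi$. To see
this, note that
$$
V(y')^\top Z^*\Lambda'(H)Z\,V(y)
=\bi(y-y')\,V_-(-\bi y')^\top P^*HP\,V_-(\bi y),
$$
and that $V(y')^\top(Z^*GZ-S)V(y)$ vanishes for $y'=y$ iff it is divisible
by $y-y'$. The quotient determines $P^*HP$, as a linear function of
$Z^*GZ-S$ with constant coefficients.

If $M,N$ are polynomial and controllable on $\cD$, the reduction
\eqref{Brun} and the bijection \eqref{dict} are also valid over the field
$F$. Indeed, $N$ has rank $n$ over $F$, and after it is brought to $(I,0)$
the Kalman rank condition holds over $F$.

The next lemma is a weighted Hermitian form of Cassels' theorem. For
symmetric matrices over $k[y]$, with $k$ a real field, see~\cite{FRS}. We
include a proof, which uses the classical lattice arguments of M.~Kneser
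and G.~Harder.

\begin{lemma}\label{lem:rat}
Let $\Pi$ be a Hermitian $m\times m$ matrix over $F[y]$ with
$\deg_y\Pi_{jj}\le2\nu_j$. Suppose $\Pi(p,y)\ge0$ for almost all $p\in\cD$
and all $y\in\bR$. Then $\Pi$ has a Gram matrix $S$ over $F$ such that
$S\ge0$ at almost all points of $\cD$. Moreover:

{\rm1.} If the coefficients of $\Pi$ are polynomial, then $S$ is regular.

{\rm2.} If for almost every $p\in\cD$ there is $\varepsilon>0$ with
$\Pi(p,y)\ge\varepsilon V(y)^\top V(y)$ for all $y\in\bR$, then $S$ can be
chosen nonsingular.
\end{lemma}

\begin{proof}
Diagonalize $\Pi$ by congruence over $F(y)$. After scaling by squares, the
diagonal entries belong to $\cP[y]$ and are nonnegative on $\cD\times\bR$.
By the Positivstellensatz~\cite[Section~4.4]{BCR}, each of them is a sum
of squares in $K(y)$ weighted by products of the $a_j$. Hence
$$
\Pi=W^*JW,\qquad W\in F(y)^{r\times m},
$$
where $J$ is diagonal, with nonzero entries in $\cP$ that are nonnegative
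on $\cD$. In particular $u^*Ju\ne0$ for every nonzero $u\in F^r$.

We now remove $y$ from the denominators. For an $F[y]$-submodule
$\cL\subset F(y)^r$ write
$\cL^\#=\{v\mid u^*Jv\in F[y]\ \forall u\in\cL\}$. If $\cL$ is finitely
generated of rank $r$, then $\cL^{\#\#}=\cL$. Let $\cL_0=F[y]^r$ and
$\cL_1=WF[y]^m$, so that $\cL_0^\#=\cL_0$ and $\cL_1\subset\cL_1^\#$. The
module $\cL=\cL_1+(\cL_0+\cL_1)^\#$ satisfies
$$
\cL^\#=\cL_1^\#\cap(\cL_0+\cL_1)=\cL_1+(\cL_0\cap\cL_1^\#)=\cL.
$$
Choose a column-reduced basis of $\cL$ (see~\cite{Kailath}), that is, a
basis matrix
$$
U=(U_\infty+O(1/y))\,\diag(y^{d_1},\dots,y^{d_r})
$$
with $U_\infty$ invertible over $F$. Since $\cL^\#=\cL$, the matrix
$U^*JU$ has entries in $F[y]$ and a nonzero determinant in $F$. Its
diagonal entries have degrees exactly $2d_j$, so $d_j\ge0$. Its
determinant has degree $2\sum d_j$, so all $d_j$ vanish. Therefore $U^*JU$
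does not depend on $y$ and equals $U_\infty^*JU_\infty$.

Since $\cL_1\subset\cL$, the matrix $W_1=U_\infty U^{-1}W$ has entries in
$F[y]$, and $\Pi=W_1^*JW_1$. Leading terms cannot cancel in $\Pi_{jj}$, so
the $j$th column of $W_1$ has degree at most $\nu_j$. Write
$W_1=\hat WV(y)$ and take $S=\hat W^*J\hat W$.

Statement 1 follows from \eqref{bound}. For statement 2, let $\mu(p)$ be
the largest admissible $\varepsilon\le1$. This function is semialgebraic,
and is positive at almost all points of $\cD$. Hence it satisfies there an
equation $\sum_{j=0}^kb_j\mu^j=0$ with $b_j\in\cP$, $b_0\ne0$. Cauchy's
bound for roots gives
$$
1/\mu\le\varphi:=1+\sum_{j=1}^k\bigl(1+(b_j/b_0)^2\bigr)\in K.
$$
Apply the first part to $\Pi-\varphi^{-1}V^\top V$ and add $\varphi^{-1}I$
to the resulting Gram matrix.
\end{proof}

\section{Sums of squares on cylinders}

\begin{theorem}\label{th:cyl}
The following statements are equivalent:

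{\rm1.} Condition {\rm(B)} holds.

{\rm2.} For every $\nu$, every $f\in\cP[y]$ with $\deg_yf\le2\nu$ that is
nonnegative on $\cD\times\bR$ equals $v_\nu(y)^\top Sv_\nu(y)$ for a real
symmetric polynomial matrix $S$ with $S\ge0$ on $\cD$.

{\rm3.} Every $f\in\cP[y]$ that is nonnegative on $\cD\times\bR$ is a
finite sum $\sum c_jg_j^2$, where $g_j\in\cP[y]$ and the $c_j\in\cP$ are
nonnegative on $\cD$.
\end{theorem}

The necessity of (B) will come from the Motzkin polynomial
$$
f_{\alpha,\beta}(y)=y^6-3\alpha^2\beta^2y^2+\alpha^4\beta^2+\alpha^2\beta^4\ge0,
$$
by a scaling argument in the spirit of~\cite{Bounds}. Every Gram matrix
$S=(S_{jk})_{j,k=0}^3\ge0$ of $f_{\alpha,\beta}$ satisfies
\begin{equation}\label{Motzkin}
S_{22}=0\ \text{ if }\alpha\beta=0,\qquad
S_{22}=2\alpha^2\ \text{ if }\alpha=\beta.
\end{equation}
In the first case the polynomial is $y^6$, and rows $0,1,2$ of $S$ vanish
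one after another. If $\alpha=\beta\ne0$, the zeros $y=\pm\alpha$ put
$(0,1,0,\alpha^2)^\top$ in $\ker S$. So $S_{31}=-\alpha^2$, and the
coefficient of $y^4$ gives $S_{22}=2\alpha^2$.

\begin{proof}[Proof of Theorem~\ref{th:cyl}]
$1\Rightarrow2$. Let $f\ne0$ and write $f=g^2f_0$ in $K[y]$ with $f_0$
square-free. For almost all $p\in\cD$, the polynomial $f_0(p,\cdot)$ is
nonnegative, square-free and of the same degree as $f_0$. So it has no
real zeros, an even degree $2\nu_0$ and a positive leading coefficient.
Lemma~\ref{lem:rat} gives a Gram matrix $Q_*$ of $f_0$ that is positive
definite at almost all points of $\cD$. We replace it by its real part.
Let $Q_1$ be another real symmetric Gram matrix of $f_0$, each of whose
entries is a real multiple of a coefficient of $f_0$. No positivity is
required of $Q_1$.

Define $\Gamma$ over $K$ by $g(y)v_{\nu_0}(y)=\Gamma v_\nu(y)$. Both
$$
S_*=\Gamma^\top Q_*\Gamma\qquad\text{and}\qquad S_1=\Gamma^\top Q_1\Gamma
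$$
are Gram matrices of $f$, and $\ker S_*=\ker\Gamma\subset\ker S_1$. By
\eqref{bound}, $S_*$ is regular.

We claim that $S_1$ is polynomial. Fix a maximal ideal of $\cP$. For an
element of $K[y]$, let $\operatorname{ord}$ denote the least order of its
coefficients at this ideal. Gauss's lemma gives
$$
2\operatorname{ord}g+\operatorname{ord}f_0=\operatorname{ord}f\ge0.
$$
Each entry of $S_1$ is a real linear combination of products of two
coefficients of $g$ and one coefficient of $f_0$. So it has nonnegative
order at every maximal ideal, and lies in $\cP$. This argument does not
need unique factorization in $\cP$.

Theorem~\ref{th:mix} now gives a polynomial Gram matrix $(1-w)S_*+wS_1$ of
$f$ that is positive semidefinite on $\cD$.

Statements 1 and 2 imply 3 by Corollary~\ref{cor:diag}. Statement 3
implies 2, because leading terms in $y$ cannot cancel in $\sum c_jg_j^2$.

$2\Rightarrow1$. Suppose that 2 holds and (B) fails, so that all points at
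infinity lie in $\bar\cD$. Choose an interior point $p_0$ of $\cD$ in
$\cC(\bR)$ and $t\in\cP$ with a simple zero at $p_0$. For
$0<\varepsilon\le1$ take a Gram matrix of $f_{t,\varepsilon}$ as in 2, and
let $\mu_\varepsilon\in\cP$ be its entry $S_{22}$.

By \eqref{bound}, $0\le\mu_\varepsilon\le\kappa'(1+t^4)$ on $\cD$, with
$\kappa'$ independent of $\varepsilon$. So the $\mu_\varepsilon$ have
poles of bounded order at every point at infinity, and lie in one
finite-dimensional subspace of $\cP$. At a fixed $p\in\cD$, the Gram
matrices are bounded, and each of their limit points as $\varepsilon\to0$
is a positive semidefinite Gram matrix of $y^6$. Hence
$\mu_\varepsilon(p)\to0$. As $\cD$ is infinite, $\mu_\varepsilon\to0$ in
that finite-dimensional space.

Use $t$ as a coordinate near $p_0$. The second derivative of
$\mu_\varepsilon$ tends to zero uniformly on a neighbourhood of $p_0$. By
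\eqref{Motzkin}, $\mu_\varepsilon$ attains its minimum value $0$ at $t=0$.
So its value at $t=\varepsilon$ is $o(\varepsilon^2)$. This contradicts
\eqref{Motzkin}.
\end{proof}

\begin{corollary}\label{cor:SW}
Let $\cC$ be a nonsingular irreducible real affine curve with real points.
Every $f\in\cP[y]$ nonnegative on $\cC(\bR)\times\bR$ is a sum of squares
in $\cP[y]$ if and only if $\cC$ has a nonreal point at infinity. In
particular, this is so whenever $\cC(\bR)$ is compact.
\end{corollary}

\begin{proof}
Take $\cD=\cC(\bR)$. Then $\bar\cD=X(\bR)$, so (B) says that some point at
infinity is nonreal. Scheiderer~\cite{Curves} proved that on a nonsingular
irreducible affine curve with such a point, every nonnegative element of
$\cP$ is a sum of squares. Apply this to the weights $c_j$ in
Theorem~\ref{th:cyl}. The converse follows from $3\Rightarrow1$.
\end{proof}

This answers the question of~\cite{SW}. The proof is not confined to
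products. In the next theorem the fibres are hyperbolas, and one of them
may degenerate.

\begin{theorem}\label{th:band}
Let $\alpha<\beta$ be real numbers. If $f\in\bR[x,y]$ is nonnegative on
the band $\alpha\le xy\le\beta$, then
$f=\sigma_0+(xy-\alpha)(\beta-xy)\sigma_1$, where $\sigma_0,\sigma_1$ are
sums of squares in $\bR[x,y]$.
\end{theorem}

\begin{proof}
The band is the closure of its interior, so we may divide out square
factors and assume that $f$ is square-free. Put $p=xy$, $\cP=\bR[p]$ and
$\cD=[\alpha,\beta]$. Let $e_j=x^j$ for $j\ge0$ and
$e_j=y^{-j}=p^{-j}x^j$ for $j<0$. These form a basis of $\bR[x,y]$ over
$\cP$. Letting $x\to\pm\infty$ and $x\to\pm0$ with $p$ fixed, we see that
the extreme indices in the expansion of $f$ are even, say $2k\le2l$.

The ring $K[x,1/x]$ is a localization of $\bR[x,y]$, so $x^{-2k}f$ is a
square-free element of $K[x]$. As in the preceding proof,
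Lemma~\ref{lem:rat} gives $f=e^\top S_*e$, where $e=(e_k,\dots,e_l)^\top$
and $S_*$ is a symmetric matrix over $K$, positive definite at almost all
points of $\cD$.

Integrate this identity over the two arcs $(\xi,p/\xi)$ and $(p/\xi,\xi)$,
$1\le\xi\le2$. The sum of the two integrals of $ee^\top$ is continuous in
$p$ and positive definite for every $p$, including $p=0$. Hence $S_*$ is
bounded on $\cD$, and so regular. Since
$e_j=e_{\lfloor j/2\rfloor}e_{\lceil j/2\rceil}$, we also have
$f=e^\top S_1e$ with a symmetric $S_1$ over $\cP$.

Theorem~\ref{th:mix} and Corollary~\ref{cor:diag} give
$f=\sum c_j(xy)g_j^2$ with $c_j\ge0$ on $[\alpha,\beta]$. It remains to
apply the Markov--Luk\'acs theorem, by which each $c_j$ is a sum of
squares plus $(p-\alpha)(\beta-p)$ times a sum of squares.
\end{proof}

\section{Parameter-dependent Yakubovich Lemma}

In this section $M,N$ and $G=G^*$ are polynomial matrices.

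\begin{theorem}\label{th:reg}
Suppose $(M(p),N(p))$ is controllable for all $p\in\cD$; then the
following statements are equivalent:

{\rm1.} Inequality \eqref{FDI} holds for all $p\in\cD$.

{\rm2.} There is a rational Hermitian matrix $H$, without poles on $\cD$,
that satisfies \eqref{LMI} for all $p\in\cD$.
\end{theorem}

\begin{proof}
The form $z^*\Lambda'(H)z$ vanishes on the vectors in \eqref{FDI}, so 2
implies 1. Assume 1. Apply \eqref{Brun} over $F$, then
Lemma~\ref{lem:rat}, then \eqref{dict}. This gives a Hermitian $H$ over
$F$ that satisfies \eqref{LMI} at almost all points of $\cD$.

Suppose $H$ has a pole at $p_0\in\cD$. Along a sequence in $\cD$ tending
to $p_0$, the matrices $H/\|H\|$ converge to some $H_0\ne0$ with
$\Lambda'(H_0)\le0$ at $p_0$. Apply \eqref{dict} to the controllable pair
$(M(p_0),N(p_0))$ with $G=0$. It sends $H_0$ to a positive semidefinite
Gram matrix of zero. That matrix vanishes by \eqref{bound}, so $H_0=0$, a
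contradiction.
\end{proof}

\begin{theorem}\label{th:pol}
Suppose $(M(p),N(p))$ is controllable and \eqref{FDI} holds for all
$p\in\cD$. If {\rm(B)} holds, then \eqref{LMI} has a polynomial solution
on $\cD$ in each of the following cases:

{\rm(a)} $m=1$ and $(M,N)$ is controllable at every complex point of
$\cC$;

{\rm(b)} $m$ is arbitrary and \eqref{FDI} is strict for almost all
$p\in\cD$.

\noindent If {\rm(B)} fails, there are data that satisfy all the other
assumptions, including both {\rm(a)} and {\rm(b)}, and admit no polynomial
solution.
\end{theorem}

\begin{proof}
(a) The signed maximal minors of $\lambda N-M$ form a vector in its
kernel. Write this vector as $Tv_n(\lambda)$, with $T$ polynomial. For the
pair $(M_0,N_0)$ it is $\pm v_n(\lambda)$. Equivalence of pairs multiplies
it by an invertible matrix, so $T$ is invertible at every complex point of
$\cC$. Comparing powers of $\lambda$ in $(\lambda N-M)Tv_n(\lambda)=0$
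gives $NT=(P,0)$ and $MT=(0,P)$ with $P$ polynomial. Since $\rank N=n$,
the matrix $P$ is also invertible at every complex point.

By the Nullstellensatz, $T^{-1}$ and $P^{-1}$ are polynomial. Thus
\eqref{dict} is a bijection between polynomial matrices $H$ and polynomial
Gram matrices of the scalar $\Pi\in\cP[y]$. Apply Theorem~\ref{th:cyl}.

(b) Where \eqref{FDI} is strict, compactness gives $\varepsilon>0$ with
$z^*Gz\ge\varepsilon|z|^2$ on all the vectors involved. So statement 2 of
Lemma~\ref{lem:rat} applies to \eqref{Pi}. The proof of
Theorem~\ref{th:reg} then gives a regular solution with $G-\Lambda'(H)$
nonsingular over $F$. The equations in Corollary~\ref{cor:LMI} are
vacuous.

If (B) fails, the proof of Theorem~\ref{th:cyl} provides
$f_{t,\varepsilon}$ with no real polynomial Gram matrix that is positive
semidefinite on $\cD$. Taking real parts excludes Hermitian ones too. Take
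the triple integrator $(M_0,N_0)$, with $m=1$, $n=3$, and
$$
G=\diag(t^4\varepsilon^2+t^2\varepsilon^4,\,-3t^2\varepsilon^2,\,0,\,1).
$$
Then $\Pi=f_{t,\varepsilon}$, and \eqref{FDI} is strict unless
$t\in\{0,\pm\varepsilon\}$.
\end{proof}

For any number of inputs, under (B), Theorem~\ref{th:reg} and
Corollary~\ref{cor:LMI} reduce the existence of a polynomial solution to
linear equations over $\cP$. For real data, real solutions are obtained by
taking real parts. The following examples mark the limits of these
results.

\begin{example}[two inputs]
Let $\dot x=u_1$, $z=(x,u_1,u_2)^\top$ and
$$
z^*Gz=|x|^2+|u_1-\rho u_2|^2+2\delta\Re(\bar xu_2),\qquad|\delta|\le\rho,
$$
with $\rho,\delta$ real. The form of $G-\Lambda'(H)$ vanishes at
$z=(0,\rho,1)^\top$. For a solution this vector must lie in the kernel,
which forces $\rho H=\delta$. The form then equals
$$
|x|^2+|u_1-\rho u_2|^2-2H\Re\bigl(\bar x(u_1-\rho u_2)\bigr).
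$$
So the LMI is always feasible, and for $\rho>0$ its only solution is
$H=\delta/\rho$.

For $\delta=1$, $\rho=2+p^2$ there is no polynomial solution on $[0,1]$.
Here
$$
\Pi=\begin{pmatrix}1+y^2&1+\bi\rho y\\1-\bi\rho y&\rho^2\end{pmatrix}
$$
is positive definite on the whole plane. A representation
$\Pi=W_0^*W_0+p(1-p)W_1^*W_1$ with polynomial $W_0,W_1$ would give a
polynomial Gram matrix, positive semidefinite on $[0,1]$. So the strip
theorem fails for Hermitian $2\times2$ matrices.

For $\delta=p_1^2-p_2^2$, $\rho=p_1^2+p_2^2$ there is no continuous
solution near the origin of $\bR^2$.
\end{example}

\begin{example}[two parameters, one input]
Take the triple integrator with $\Pi=f_{p_1,p_2}$. Suppose there is a
solution of class $C^2$ near the origin. The function $S_{22}(p)\ge0$
vanishes on both axes by \eqref{Motzkin}. Its Hessian at the origin is
positive semidefinite with zero diagonal, hence zero. This contradicts
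$S_{22}(t,t)=2t^2$.
\end{example}

\begin{example}[complex points in case (a)]
The system $\dot x=(2+p^2)u$ is controllable for all real $p$. For
$z^*Gz=2\Re(\bar xu)$ the only solution is $H=1/(2+p^2)$.
\end{example}

\section{Example. Minimization in two variables}

Let $L(x,y)$ be a Hermitian $m\times m$ polynomial matrix with
$\deg_yL\le2\nu$, $\nu\ge1$. Let $h_*$ be the minimum of its least
eigenvalue over the set
$$
a\le x\le b,\qquad c(x)\le y\le d(x),
$$
where $a<b$ and $c,d$ are polynomials with $c<d$ on $[a,b]$. Write
$V_j=I_m\otimes v_j(y)$. Let $h_k$ be the supremum of those $h$ for which
\begin{equation}\label{hier}
L-hI=V_\nu^\top S_0(x)V_\nu+(y-c)(d-y)\,V_{\nu-1}^\top S_1(x)V_{\nu-1}
\end{equation}
with polynomial matrices $S_0,S_1$ of degree at most $k$, positive
semidefinite on $[a,b]$. Up to the numbering of levels, this is the
non-strict form of the procedure in~\cite[Sections~7,~8]{Gusev}. Only the
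degree in $x$ grows.

\begin{theorem}\label{th:min}
There is $\theta\in(0,1)$, depending on the data, such that
$0\le h_*-h_k=O(\theta^k)$ as $k\to\infty$. If $m=1$ and $d-c$ is
constant, then $h_k=h_*$ for large $k$.
\end{theorem}

\begin{proof}
Substitute $y=(c+ds^2)/(1+s^2)$, so that
$(y-c)(d-y)=(d-c)^2s^2/(1+s^2)^2$. The polynomials in $s$
$$
(1+s^2)^\nu y^j\quad(0\le j\le\nu),\qquad
(d-c)s(1+s^2)^{\nu-1}y^j\quad(0\le j<\nu)
$$
are bases over $\bR[x,1/(d-c)]$ of the even and of the odd polynomials of
degree at most $2\nu$.

The matrix $(1+s^2)^{2\nu}(L-h_*I)$ is polynomial, even in $s$, and
positive semidefinite on $[a,b]\times\bR$. By Lemma~\ref{lem:rat} it has a
regular positive semidefinite Gram matrix. Averaging over $s\mapsto\pm s$
removes the blocks that couple even and odd powers. Passing to the above
bases gives \eqref{hier} with $h=h_*$ and regular $S_0,S_1\ge0$. If $m=1$
and $d-c$ is constant, Theorem~\ref{th:cyl} (here, Marshall's theorem)
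makes them polynomial.

In the same way, the binomial expansion of $(1+s^2)^{2\nu}I$ represents
$I$ in the form of the right side of \eqref{hier}, with regular matrices
$P_0,P_1>0$ on $[a,b]$. So $S_j+\varepsilon P_j$ satisfy \eqref{hier} for
$h=h_*-\varepsilon$, and their eigenvalues are at least a fixed positive
multiple of $\varepsilon$.

These matrices are analytic near $[a,b]$. By Bernstein's theorem they have
Hermitian polynomial approximations of degree $k-k_0$ with error
$O(\theta^k)$, uniformly for $\varepsilon\le1$. Here
$k_0=\deg_x(y-c)(d-y)$. For large $k$ the resulting defect in \eqref{hier}
has degree at most $k$ in $x$, degree at most $2\nu$ in $y$, and size
$O(\theta^k)$. It can be absorbed by a correction of $S_0$ of degree at
most $k$ and size $O(\theta^k)$. Positivity is kept if $\varepsilon$ is a
large multiple of $\theta^k$.
\end{proof}

\section{Gain of a system with a slowly varying parameter}

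Consider the system
\begin{equation}\label{sys}
\dot x=A(p)x+B(p)u,\qquad y=C(p)x+E(p)u,\qquad x(0)=0,
\end{equation}
where the matrices are polynomials of $p\in[a,b]$ and $A(p)$ is Hurwitz
for every such $p$. Define the worst frozen gain
$$
\gamma=\max_{p\in[a,b]}\ \sup_{\omega\in\bR}
\|C(p)(\bi\omega I-A(p))^{-1}B(p)+E(p)\|.
$$
The comparison of the gain under slow variation with $\gamma$ is a
classical theme; see~\cite{ZamesWang}. The strict lemma supplies a smooth
storage function at each level above $\gamma$, but gives no bound on its
derivative as the level decreases. Theorem~\ref{th:reg} supplies one at
the level $\gamma$ itself.

\begin{theorem}\label{th:gain}
There are $\tau_0,\kappa>0$ with the following property. For every
Lipschitz function $p:[0,\infty)\to[a,b]$ with $|\dot p|\le\tau\le\tau_0$
and every $u\in L_2$, the output of \eqref{sys} satisfies
$$
\|y\|_2\le(\gamma+\kappa\tau)\|u\|_2.
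$$
\end{theorem}

\begin{proof}
The solution $R(p)>0$ of $A^*R+RA=-I$ is smooth in $p$. Hence, for small
$\tau_0$, the equation $\dot x=A(p(t))x+v$, $x(0)=0$, implies
$\|x\|_2\le\kappa_1\|v\|_2$. The same holds for any other Hurwitz
polynomial family on $[a,b]$.

Suppose first that $(A,B)$ is controllable on $[a,b]$. Apply
Theorem~\ref{th:reg} with $z^*Gz=\gamma^2|u|^2-|y|^2$. For the resulting
smooth $H$ we have, almost everywhere in $t$,
$$
\frac{d}{dt}\,x^*H(p)x\le\gamma^2|u|^2-|y|^2+\dot p\,x^*H'(p)x.
$$
Since $x,\dot x\in L_2$, we have $x(t)\to0$. Integration gives
$\|y\|_2^2\le(\gamma^2+\kappa_2\tau)\|u\|_2^2$. This proves the claim if
$\gamma>0$. If $\gamma=0$, then $E=0$ and, by controllability, $C=0$.

In the general case let $(A_c,B_c)$ be the block companion realization of
$\chi(d/dt)\xi=u$, where $\chi(s)=\det(sI-A)$. It is polynomial in $p$,
Hurwitz and controllable. Write
$\operatorname{adj}(sI-A)B=\sum_{j<n}T_js^j$ and put
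$T=(T_0,\dots,T_{n-1})$. Then $(sI-A)^{-1}B=T(sI-A_c)^{-1}B_c$, that is,
$A^jB=TA_c^jB_c$ for all $j\ge0$. It follows that $B=TB_c$ and, by
controllability, $AT=TA_c$.

Let $\dot\zeta=A_c\zeta+B_cu$, $\zeta(0)=0$. The difference
$e=x-T(p)\zeta$ satisfies $\dot e=Ae-\dot p\,T'(p)\zeta$, so
$\|e\|_2\le\kappa_3\tau\|u\|_2$. Finally $y=(CT\zeta+Eu)+Ce$. The first
term is the output of a controllable system with the same frozen transfer
functions, to which the first case applies.
\end{proof}

\end{document}
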